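# NEWTON FLOW ON CONVEX BODIES: OBSTRUCTIONS BEYOND LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The Newton vector field of the logarithmic barrier of a polytope is Lipschitz up to the boundary. We prove a converse that covers all self-concordant barriers: a convex body with at least one pointed polyhedral tangent cone has a barrier with Lipschitz Newton field if and only if it is a polytope. On an arbitrary convex body, if the field is $C^1$ up to the boundary, then its singular points form finitely many compact manifolds, with eigenvalues in $\{-1,0,1\}$. We also give bodies in dimension three on which no self-concordant barrier has a field that extends continuously.

*Keywords*: Convex programming; self-concordant barrier; central path; Newton vector field; polytope; rigidity.

## 1. Introduction

The central paths of a linear program are the orbits of the Newton vector field $N$ of the logarithmic barrier. In [Dedieu & Shub, 2005] this field is extended to a Lipschitz field on the closed polytope, with one singular point in each face. For a generic polytope the extension is analytic and the singular points are hyperbolic, with eigenvalues $\pm1$. Earlier work on boundary behavior includes [Megiddo & Shub, 1989] and [Adler & Monteiro, 1991].

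Every convex body has self-concordant barriers [Nesterov & Nemirovskii, 1994], and each of them has central paths and a Newton field. We ask how far the picture of Dedieu and Shub extends to convex bodies when the barrier may be chosen freely.

Our main result is Theorem 4.2. *Suppose that the tangent cone of a convex body $K$ at one point is pointed and polyhedral, or that $K$ has a chain of faces of all dimensions. Then some self-concordant barrier on $K$ has a Lipschitz Newton field if and only if $K$ is a polytope.* Nothing is assumed about the rest of the boundary. For instance, add convex constraints to a linear program, keeping one vertex strictly feasible for them. Unless the new feasible set is again a polytope, the Lipschitz property is lost for every barrier.

The proof also restricts barriers on polytopes. Theorem 4.1 bounds the number of vertices in terms of the dimension, the barrier parameter, the Lipschitz constant and the ratio of diameter to inradius.

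Balls and their products have analytic Newton fields, so some hypothesis on $K$ is needed above. In Theorem 5.1 we allow any convex body and assume that the field is $C^1$ up to the boundary. Its singular points then form finitely many compact manifolds, with eigenvalue $0$ along these manifolds and $\pm1$ across them. Every face is exposed and every linear objective satisfies strict complementarity. All singular points are hyperbolic only for polytopes. In Sec. 6 we show that even continuity fails, for every barrier, on the elliptope and on the truncated $p$-norm cones with $2<p<\infty$.

Irregular central paths are known for particular barriers. In semidefinite programming the logarithmic central path may miss the analytic center of the optimal face [Halická *et al.*, 2002], and it may converge slowly, already on the elliptope [Basu & Mohammad-Nezhad, 2021]. A divergent path for a Legendre function is constructed in [Bolte & Pauwels, 2020]. The closest precedent for an obstruction valid for all self-concordant barriers is [Allamigeon *et al.*, 2022], which concerns iteration counts on polytopes. We know of no earlier obstruction of this kind to the boundary regularity of the field.

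## 2. The Newton Vector Field of a Self-Concordant Barrier

Let $K\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. We count $K$ among its faces, so the relative interiors $\operatorname{ri}G$ of the faces partition $K$. The linear space parallel to $G$ is denoted by $E_G$. The maximizers of $c\cdot x$ on $K$ form the *exposed* face $G(c)$. A *facet* is a face of dimension $n-1$. A *complete flag* is a chain of faces $G_0\subset\dots\subset G_{n-1}$ with $\dim G_i=i$.

The tangent cone $T$ at $q\in K$ is the closed cone generated by $K-q$. We put $\Lambda=T\cap(-T)$. The normal cone is the polar $T^\circ$, and it spans $\Lambda^\perp$. We call $q$ a *vertex* if $\Lambda=0$, and a *polyhedral vertex* if $T$ is also polyhedral.

For a function $F$ write $g=\operatorname{grad}F$, $H=\operatorname{hess}F$ and $\|v\|_x^2=v\cdot H(x)v$. The dual norm is $\|\cdot\|_x^*$ and the Euclidean norm is $|\cdot|$.

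**Definition 2.1.** A *$\nu$-barrier* for $K$ is a function $F$ on $\operatorname{Int}K$, tending to $+\infty$ at the boundary, with positive definite and locally Lipschitz Hessian, such that $\|g(x)\|_x^*\le\sqrt\nu$ and, almost everywhere,
$$|D^3F(x)(v,v,v)|\le2\|v\|_x^3 .$$

The usual definition asks that $F$ be $C^3$. We allow a Lipschitz Hessian in order to take limits. The following facts [Nesterov, 2004, Secs. 4.1 and 4.2] keep their proofs, by integration along almost every segment and continuity. For $x\in\operatorname{Int}K$ and $r=\|y-x\|_x$,
$$r<1\ \Longrightarrow\ y\in\operatorname{Int}K\ \text{ and }\ (1-r)^2H(x)\preceq H(y)\preceq(1-r)^{-2}H(x),\tag{2.1}$$
$$(g(y)-g(x))\cdot(y-x)\ge \frac{r^2}{1+r}\qquad(y\in\operatorname{Int}K),\tag{2.2}$$
$$g(x)\cdot(y-x)\le\nu\qquad(y\in K).\tag{2.3}$$

The Legendre transform preserves the third derivative inequality, together with blow-up at the boundary of the domain [Nesterov & Nemirovskii, 1994, Sec. 2.4]. The map $g:\operatorname{Int}K\to\mathbb R^n$ is a diffeomorphism. We denote its inverse by $x(c)$ and put $W(c)=Dx(c)=H(x(c))^{-1}$. The central path of $c$ is $s\mapsto x(sc)$.

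The next lemma is a form of a standard estimate. Let $\kappa=2\nu+2$.

**Lemma 2.1.** *For $x\in\operatorname{Int}K$ and $y\in K$,*
$$\|y-x\|_x\le\kappa+g(x)\cdot(x-y).\tag{2.4}$$
*In particular $x\pm v\in K$ implies $\|v\|_x\le\kappa$. If $a$ is affine and nonnegative on $K$, then*
$$a(y)\le\big(\kappa+1+g(x)\cdot(x-y)\big)\,a(x).\tag{2.5}$$

*Proof.* Let $m=(x+y)/2$ and $r=\|y-x\|_x$. By (2.2) and (2.3),
$$r/2-1\le(g(m)-g(x))\cdot(m-x)\le\nu+g(x)\cdot(x-y)/2 .$$
This is (2.4). By (2.1) we have $x-(y-x)/r\in K$, so $a(y)\le(1+r)a(x)$. ■

**Definition 2.2.** The Newton vector field of $F$ is $N=-H^{-1}g$. We put $V=-N$.

We have $V(x(c))=W(c)c$. As in [Bayer & Lagarias, 1989], the coordinate $c$ linearizes the flow. If $\varphi_s$ denotes the flow of $V$ at time $\log s$, then
$$g\circ\varphi_s=sg,\qquad D\varphi_s(x)=sH(\varphi_sx)^{-1}H(x).\tag{2.6}$$
In particular $D\varphi_s(x)$ has positive eigenvalues. Since $\|V(x)\|_x\le\sqrt\nu$, both points $x\pm V(x)/\sqrt\nu$ belong to $K$. Hence $V(x)\to0$ when $x$ tends to an extreme point.

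**Lemma 2.2.** *There is $C=C(s,\nu)$ such that, whenever $\|v\|_x\le1/C$,*
$$\|\varphi_s(x+v)+\varphi_s(x-v)-2\varphi_s(x)\|_x\le C\|v\|_x^2 .$$

*Proof.* Orbits have speed at most $\sqrt\nu$ in the local norm. By (2.1), $H(\varphi_sy)$ and $H(y)$ are therefore comparable, with constants depending on $s$ and $\nu$. Put $\varepsilon=\|v\|_x$ and let $y\in[x-v,x+v]$. By (2.6), $D\varphi_s(y)$ is bounded for $\|\cdot\|_x$, so $\|\varphi_sy-\varphi_sx\|_x=O(\varepsilon)$. Both Hessians in (2.6) thus vary by a factor $1+O(\varepsilon)$ along the segment. This gives $D\varphi_s(y)-D\varphi_s(x)=O(\varepsilon)$ in the same norm, and we integrate. ■

## 3. Continuous Extension to the Faces

We first show that a continuous Newton field induces a Newton field on each face. This will allow induction on the dimension.

**Proposition 3.1.** *Suppose that $V$ extends continuously to $K$.*

1. *Each face $G$ of positive dimension has a $\nu$-barrier, in its affine hull, whose field is the restriction of $V$. Thus every face $G$ has exactly one zero $q_G$ of $V$ in $\operatorname{ri}G$.*
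2. *Suppose that $|c_j|\to\infty$, that $c_j/|c_j|\to c$, and that each point of $G(c)$ is a limit of points $y_j\in G(c_j)$. Then $x(c_j)\to q_{G(c)}$.*

*Proof.* Every face is reached from $K$ by a chain in which each member is exposed in the preceding one. It is therefore enough to treat $G=G(c)$, with a sequence as in item 2, for example $c_j=jc$. The case of a point follows from (2.3). Otherwise put the origin in $G$ and let $E=E_G$.

By (2.1), $W$ is bounded on $\mathbb R^n$. The third derivative inequality and the bound $b\cdot W(b)b\le\nu$ then show that $W(b)$ and $W(b)b$ are Lipschitz in $b$. They also show that $x(sc_j+\eta)$ and $W(sc_j+\eta)$ are locally Lipschitz in $(s,\eta)\in(0,\infty)\times\mathbb R^n$, uniformly in $j$. Along a subsequence these maps converge locally uniformly to $X_s(\eta)$ and $W_s(\eta)=DX_s(\eta)$.

By (2.3), $X_s$ takes its values in $G$. We restrict it to $E$, where it is the gradient of a convex function $\Psi_s$. Let $y\in G$ be the limit of $y_j\in G(c_j)$. Since $c_j\cdot(y_j-x)\ge0$ on $K$, inequalities (2.3) and (2.4) give, for $\xi,\eta\in E$,
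$$\eta\cdot(y-X_s(\eta))\le\nu,\tag{3.1}$$
$$|\xi\cdot(y-X_s(\eta))|\le\big(\kappa+\eta\cdot(X_s(\eta)-y)\big)\,\big(\xi\cdot W_s(\eta)\xi\big)^{1/2}.\tag{3.2}$$
By (3.2), $W_s(\eta)$ is positive definite on $E$, and $W_s(0)$ is bounded below uniformly in $s$. If $y\in\operatorname{ri}G$, then (3.1) applied near $y$ gives $\eta\cdot(X_s(\eta)-y)\ge\delta|\eta|-\nu$ for some $\delta>0$. So $\Psi_s(\eta)-y\cdot\eta$ attains its minimum. Hence $X_s:E\to\operatorname{ri}G$ is a diffeomorphism.

The map $V\circ X_1$ is a limit of uniformly Lipschitz maps, so $V$ is locally Lipschitz on $\operatorname{ri}G$. The curves $s\mapsto X_s(s\eta)$ are limits of orbits, hence orbits. The flow on $\operatorname{ri}G$ therefore satisfies
$$\varphi_\sigma X_s(\eta)=X_{\sigma s}(\sigma\eta).\tag{3.3}$$
For $\eta\ne0$ this orbit tends to the relative boundary, by (3.1). For $\eta=0$ it stays in a compact subset of $\operatorname{ri}G$, by (2.1) and the lower bound on $W_s(0)$. So $q=X_1(0)$ is the only point whose forward orbit is relatively compact in $\operatorname{ri}G$. Every point of its orbit shares this property. Thus $q$ is fixed, and it is the only zero in $\operatorname{ri}G$. This proves item 2.

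We now show that $X_s$ is independent of $s$. By (3.3),
$$\sigma^{-1}D\varphi_\sigma(q)=W_\sigma(0)W_1(0)^{-1}\quad\text{on }E.$$
These matrices form a bounded group and have positive eigenvalues, so they equal the identity. Hence $X_s(\eta)=q+W_1(0)\eta+O(|\eta|^2)$, uniformly in $s$. Using (3.3) again,
$$X_1^{-1}X_s(\eta)=\sigma X_{1/\sigma}^{-1}X_{s/\sigma}(\eta/\sigma)\longrightarrow\eta\qquad(\sigma\to\infty).$$
Thus $X_s=X_1$ and $V(X_1(\eta))=W_1(\eta)\eta$.

The third derivative inequality passes to the limit $\Psi_1$, and from there to its Legendre transform $F_G$ on $\operatorname{ri}G$. The bound $\|V(x)\|_x\le\sqrt\nu$ gives in the limit $\eta\cdot V(X_1(\eta))\le\sqrt\nu\,(\eta\cdot W_1(\eta)\eta)^{1/2}$, that is, $\eta\cdot W_1(\eta)\eta\le\nu$. So $F_G$ is the required barrier. ■

**Corollary 3.1.** *Under the same hypothesis, each orbit in $\operatorname{ri}G$ tends to $q_G$ as $s\to0$. Unless it is constant, it tends to the zero of a proper face of $G$ as $s\to\infty$. For $y\in G$ we have $V(y)=y-q_G+O(|y-q_G|^2)$.*

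*Proof.* Apply the proposition to $F_G$, and use the formula $V(x(c))=W(c)c$ near $c=0$. ■

## 4. Lipschitz Fields and Polytopes

In this section $V$ is $L$-Lipschitz. It then extends to $K$, and its orbits are those of Corollary 3.1. Neither $\nu$ nor $L$ changes under translation and dilation, which allows us to pass to limits as follows.

Let $K_j$ be bodies with $\nu$-barriers whose fields are $L$-Lipschitz and vanish at $0\in K_j$. Suppose that $K_j$ converges on bounded sets to a closed convex set $K_\infty$ with nonempty interior. Extend the fields to $L$-Lipschitz fields on $\mathbb R^n$. Along a subsequence they converge locally uniformly to a field $V_\infty$. Their flows converge to its flow $\Phi_s$, which consists of bi-Lipschitz maps preserving $K_\infty$.

By (2.1), (2.3) and Lemma 2.1, we may assume that the gradients and Hessians converge locally uniformly on $\operatorname{Int}K_\infty$. The limit Hessian may be singular. The limit gradient satisfies $g_\infty\circ\Phi_s=sg_\infty$, and (2.1)–(2.3) persist.

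When $K_j=(K-q)/r_j$, with $V(q)=0$ and $r_j\to0$, the limit set is the tangent cone $T$. We then call $\Phi$ a *tangent flow* at $q$.

**Lemma 4.1.** *If $\Phi$ is a tangent flow and $a$ is a linear form, nonnegative on $T$, then*
$$0\le a(\Phi_sz)\le(4\nu+3)\,a(z)/s\qquad(z\in T,\ s>0).$$

*Proof.* Take $q=0$ and $z\in\operatorname{Int}T$. Put $x=r_jz$ and $x'=\varphi_sx=r_j(\Phi_sz+o(1))$. For large $j$ the points $0$, $2x$ and $sx'$ lie in $K$. By (2.3), $g(x)\cdot x\le\nu$ and $-g(x)\cdot sx'=-g(x')\cdot x'\le\nu$. Apply (2.5) with $y=sx'$, divide by $r_j$ and pass to the limit. The result extends to $T$ by continuity. ■

**Lemma 4.2.** *In any limit as above, let $v_j\to v$ and $\xi_j\to\xi$. Suppose that, for the barrier of $K_j$ and some $z\in\operatorname{Int}K_\infty$,*
$$\|v_j\|_z\to0,\qquad\|\xi_j\|_z^*\,\|v_j\|_z^2\to0 .$$
*Then $\xi\cdot\Phi_s$ is affine on every line of $K_\infty$ parallel to $v$.*

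*Proof.* By (2.1) the norms at two fixed interior points are comparable uniformly in $j$, so the hypothesis holds at every interior point. By Lemma 2.2, the second difference of $\xi_j\cdot\varphi_s$ with step $\tau v_j$ tends to zero for each $\tau$. This proves the claim in the interior, and the boundary follows by continuity. ■

**Proposition 4.1.** *Near a vertex $q$, the body $K$ coincides with $q+T$.*

*Proof.* Choose $a$ with $a(z)\ge|z|$ on $T$. By Lemma 4.1 there is $s>1$ such that $|\Phi_sz|\le|z|/4$ on $T$ for every tangent flow. Hence $|\varphi_sy-q|\le|y-q|/2$ for all $y\in K$ near $q$, since a sequence of counterexamples would give a tangent flow violating this bound.

Thus $q$ attracts a neighborhood. If $y\in\partial K$ is in this neighborhood, the smallest face containing $y$ is closed and invariant, so it contains $q$. Therefore $[q,y]\subset\partial K$. It follows that a ray from $q$ with direction in $\operatorname{Int}T$ cannot meet $\partial K$ again in this neighborhood. ■

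**Proposition 4.2.** *Let $G$ be a facet and $R\subset G$ a face of dimension $n-2$. Then $R$ lies in a second facet.*

*Proof.* Put $q=q_R=0$. We first prove that $q$ is an isolated zero in $K$. Otherwise take zeros $q_j\to0$ and put $r_j=|q_j|>0$. We obtain a tangent flow that fixes a unit vector $z\in T$. By Lemma 4.1, $z\in\Lambda$. By Corollary 3.1, $V_\infty$ is the identity on $E_R$, so $z\notin E_R$. As $E_R\subset\Lambda$, the cone $T$ is a half-space.

Choose orthogonal coordinates $(w,u,h)\in E_R\times\mathbb R\times\mathbb R$ such that $T=\{h\ge0\}$ and such that $G$ agrees with $\{h=0,\ u\ge0\}$ near $0$. Let $e_u,e_h$ be the last two basis vectors and put $x=r_je_h$. For every $M$ we have $x\pm Mr_je_u\in K$ when $j$ is large. So $r_j\|e_u\|_x\to0$ by Lemma 2.1.

We claim that $\|e_u\|^*_x\|e_u\|_x$ is bounded. Let $v=(w,u,h)$ satisfy $\|v\|_x\le1$. Then $x\pm v\in K$, so $|w|\le\operatorname{diam}K$ and $|h|\le r_j$. Since $0,2x\in K$, we get $\|he_h\|_x\le\kappa$. Taking midpoints of $2x$ and points of $R$ shows that $K$ contains a ball of fixed radius about $x$ in $x+E_R$. Hence $\|w\|_x$ is bounded. So is $\|ue_u\|_x$, which proves the claim.

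After rescaling, Lemma 4.2 shows that $u\circ\Phi_s$ is affine along the direction $e_u$. It vanishes on $E_R$, so it is odd in $u$ on $\{h=0\}$. Lemma 4.1, applied to the barrier of $G$, now gives for both signs of $u_0$
$$|u(\Phi_s(w,u_0,0))|\le(4\nu+3)|u_0|/s .$$
The fixed vector $z$ must therefore lie in $E_R$, a contradiction.

Now take a closed ball $U$ about $q$ containing no other zero in $K$, and points $y_j\in\partial K\setminus G$ tending to $q$. By Corollary 3.1 the backward orbit of $y_j$ leaves $U$. Let $z_j$ be the first point where it meets $\partial U$, and let $z_*$ be a limit point of the $z_j$. The travel times tend to infinity. So the forward orbit of $z_*$ stays in $U$, and it must converge to $q$.

Let $G'$ be the face with $z_*\in\operatorname{ri}G'$. It is a proper face containing $q$, so it contains $R$. It differs from $R$, because no nonconstant orbit of $R$ converges to $q_R$ in forward time. Thus $G'$ is a facet. Finally, $z_j\in\partial K\setminus G$ and $\operatorname{ri}G$ is open in $\partial K$, so $G'\ne G$. ■

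Crossing from facet to facet could conceivably go on forever. The next result excludes this.

**Theorem 4.1.** *Let $K\subset\mathbb R^n$ be a convex body whose diameter is at most $\Delta$ times its inradius. If $K$ has a $\nu$-barrier with $L$-Lipschitz Newton field, then its number of vertices is bounded in terms of $n,\nu,L,\Delta$.*

*Proof.* By Proposition 4.1, each extreme ray of the tangent cone at a vertex carries an edge of $K$. We show that the convex hull of the unit directions of these edges stays at distance at least $d=d(n,\nu,L,\Delta)>0$ from the origin. The normal cone then contains a ball of radius $d$ centered on the unit sphere. Normal cones at different vertices have disjoint interiors, so the theorem follows.

Suppose there is no such $d$. By Carathéodory's theorem we find a sequence of bodies, each with a vertex at $0$ and at most $n+1$ chosen edges there, whose unit directions converge to vectors $e_i$ with
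$$\sum\alpha_ie_i=0,\qquad\sum\alpha_i=1,\qquad\alpha_i>0 .$$
Here edges whose weights tend to zero have been discarded. We may assume that edge $0$ is always the shortest of the remaining ones. Rescale it to length one, and write $e=e_0$.

The bound $\Delta$ gives a limit $K_\infty$ with nonempty interior. It contains $0$ and every $e_i$, hence the segment $[-\alpha_0e,e]$. The limit flow fixes $0$ and $e$.

*Step 1: motion on the edge.* Identify the shortest edge with $[0,1]$, let $f$ be its barrier, and put $\tau=1/(2\kappa+2)$. Inequality (2.5), with $a(y)=y$, $x=\tau$ and $y=1$, gives $f'(\tau)\le-(\kappa+1)$. Inequality (2.3) then gives $s(\kappa+1)\varphi_s(\tau)\le\nu$. In the limit,
$$\Phi_s(\tau e)\in[0,e/(2s)]\qquad(s\ge1).\tag{4.1}$$

*Step 2: $K_\infty$ contains the line $\mathbb Re$.* Fix $b\in\operatorname{Int}K_\infty$, $s\ge1$ and $y\in\{0,\tau e\}$. Put
$$x=(1-\mu)y+\mu b,\qquad x'=\Phi_sx,\qquad y'=\Phi_sy .$$
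Since $\Phi_s$ is bi-Lipschitz, $(x'-y')/\mu$ stays in a compact subset of the interior of the tangent cone at $y'$ as $\mu\downarrow0$. Thus $2x'-y'\in K_\infty$ for small $\mu$. By (4.1) we also have $y'\pm\varepsilon e\in K_\infty$, where $\varepsilon=\min(\alpha_0,1/2)$. Apply (2.3) at $x'$ to $2x'-y'$ and to $y'\pm\varepsilon e$, and add:
$$s\,|g_\infty(x)\cdot e|=|g_\infty(x')\cdot e|\le2\nu/\varepsilon .$$
As $s$ is arbitrary, $g_\infty(x)\cdot e\to0$ when $\mu\to0$, for both choices of $y$. The two points $x$ differ by $(1-\mu)\tau e$. So (2.2) gives $\|e\|_{\mu b}\to0$ for the limit Hessian, and (2.1) gives $\mathbb Re\subset K_\infty$.

*Step 3: the contradiction.* By Step 2 and Lemma 2.1, $\|e\|_b\to0$ for the $j$th barrier. Let $\lambda_1^j\le\dots\le\lambda_n^j$ be the eigenvalues of its Hessian at $b$. We may assume that corresponding orthonormal eigenvectors $\xi_l^j$ converge to vectors $\xi_l$.

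Let $i$ be the last index with $\xi_i\cdot e\neq0$. Then $\lambda_i^j\to0$. The vectors $v_j=\sum_{l\le i}(\xi_l\cdot e)\xi_l^j$ tend to $e$, and
$$\|v_j\|_b^2\le\lambda_i^j,\qquad\|\xi_i^j\|_b^*=(\lambda_i^j)^{-1/2}.$$
By Lemma 4.2, $\xi_i\cdot\Phi_s$ is affine on $\mathbb Re$. Since $0$ and $e$ are fixed, $\xi_i\cdot\Phi_s(\tau e)=\tau\,\xi_i\cdot e\ne0$ for all $s$. This contradicts (4.1). ■

**Theorem 4.2.** *Let $K$ be a convex body with a polyhedral vertex or a complete flag. Then $K$ has a self-concordant barrier with Lipschitz Newton field if and only if $K$ is a polytope.*

*Proof.* Suppose the field is Lipschitz. By Proposition 4.1 a polyhedral vertex gives a complete flag, so we may assume that there is one. We use induction on $n$, the case $n=1$ being clear.

Let $\mathcal F$ be the family of facets of $K$ that are polytopes. By Proposition 3.1 and induction, every facet with a complete flag belongs to $\mathcal F$. In particular $\mathcal F$ is nonempty. If $G\in\mathcal F$ and $R$ is a facet of $G$, Proposition 4.2 gives a second facet $G'\supset R$. It inherits a complete flag from $R$, so $G'\in\mathcal F$.

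Let $p$ be an extreme point of $G\in\mathcal F$. For each such $R$ containing $p$, the space $\Lambda$ of $K$ at $p$ lies in $E_G\cap E_{G'}=E_R$. These spaces $E_R$ have zero intersection, so $p$ is a vertex of $K$. By Theorem 4.1, $\mathcal F$ is finite.

Let $Y$ be the union of the members of $\mathcal F$, and $S$ the union of their faces of dimension at most $n-3$. Near a point of $\operatorname{ri}R$ the body coincides with the wedge bounded by $G$ and $G'$. Hence $Y\setminus S$ is open and closed in $\partial K\setminus S$. By radial projection, $\partial K\setminus S$ is a sphere with finitely many spherical polytopes of codimension at least two removed. It is connected and dense. So $Y=\partial K$, and $K$ is a polytope.

The converse is part of Corollary 4.1 of [Dedieu & Shub, 2005]. The argument there uses that continuous rational functions are locally Lipschitz, which fails for $xy^3/(x^2+y^4)$, so we check it directly. For $K=\{Ax\ge b\}$ with $m$ inequalities, let $D=\operatorname{Diag}(Ax-b)$. Differentiating $A^TD^{-2}AN=A^TD^{-1}\mathbf 1$ gives
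$$N'(x)=-I+2(A^TD^{-2}A)^{-1}A^TD^{-2}\operatorname{Diag}(D^{-1}AN)\,A .$$
The vector $D^{-1}AN$ is an orthogonal projection of $\mathbf 1$, so its norm is at most $\sqrt m$. The matrices $(A^TD^{-2}A)^{-1}A^TD^{-2}$ are bounded over all positive diagonal $D$ [Stewart, 1989]. ■

**Corollary 4.1.** *Let $\mathcal P$ be a full-dimensional polytope and $C$ a closed convex set whose interior contains a vertex of $\mathcal P$. If $\mathcal P\cap C$ is not a polytope, none of its self-concordant barriers has a Lipschitz Newton field.*

*Remark 4.1.* Theorem 4.2 also applies to a body defined by finitely many differentiable convex inequalities with a strictly feasible point, as soon as the active gradients span $\mathbb R^n$ at one point. Theorem 4.1 shows that on regular $m$-gons no choice of barriers keeps both $\nu$ and $L$ bounded as $m\to\infty$. Its proof gives no explicit rate.

## 5. Differentiability and Singular Points

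We now drop all assumptions on the faces and ask for more regularity of the field.

**Theorem 5.1.** *Suppose that the Newton field of a self-concordant barrier on a convex body $K$ extends to a $C^1$ field on a neighborhood of $K$. Let $Z$ be its set of zeros in $K$.*

1. *$Z$ is a finite disjoint union of compact connected $C^1$ manifolds without boundary. The extreme points of $K$ form a union of some of them.*
2. *At $q=q_G$ the derivative $DN(q)$ is diagonalizable. It equals $-I$ on $E_G$, $0$ on $T_qZ$, and $I$ on a complementary space whose dimension is that of the normal cone at $q$.*
3. *Every face is exposed. Every $c\ne0$ lies in the relative interior of the normal cone at $q_{G(c)}$ (strict complementarity).*
4. *All the zeros are hyperbolic if and only if $K$ is a polytope.*

We use the center manifold theorem in the following form [Hirsch *et al.*, 1977; Chen *et al.*, 1997]. Let $q$ be a zero of a $C^1$ field, with stable, center and unstable spaces $E^s,E^c,E^u$.

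- There are locally invariant $C^1$ manifolds $\mathcal W^s,M,\mathcal W^u$ tangent to these spaces at $q$. Orbits in $\mathcal W^u$ tend to $q$ backwards, and $M$ contains all zeros near $q$.
- There are an open disc $D\subset E^s$ and a continuous injection $\psi:M\times D\to\mathbb R^n$ with $\psi(\{q\}\times D)=\mathcal W^s$. Its image contains every point whose forward orbit stays close enough to $q$.
- There are $C,\gamma>0$ such that, for $s\ge1$ and as long as the orbit of $y$ stays in $M$,
$$|\varphi_s\psi(y,a)-\varphi_sy|\le Cs^{-\gamma}.\tag{5.1}$$

*Proof of Theorem 5.1.* The interior zero is covered by Corollary 3.1. Let $q=q_G\in\partial K$, $B=DV(q)$ and $k=\dim T^\circ$. The tangent flow is $s^B$. By (2.6) and continuity it has positive eigenvalues for all $s$, so the spectrum of $B$ is real.

*The stable space.* The flow $s^B$ preserves $T$, hence $\Lambda$. By Lemma 4.1 the group $s^{B+I}$ is bounded on $\mathbb R^n/\Lambda$. Therefore
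$$B=-I\quad\text{on }\mathbb R^n/\Lambda.\tag{5.2}$$
It follows that $E^s+\Lambda=\mathbb R^n$. So $E^s$ contains a vector $v\in\operatorname{Int}T$, and $\mathcal W^s$ meets $\operatorname{Int}K$.

For $x\in\mathcal W^s\cap\operatorname{Int}K$, the central path of $g(x)$ converges to $q$. By Proposition 3.1, $g(x)$ exposes $G$. Thus $G$ is exposed, and $g$ embeds an open part of $\mathcal W^s$ in $T^\circ$. This gives $\dim E^s\le k$. Hence $E^s\oplus\Lambda=\mathbb R^n$ and $B=-I$ on $E^s$.

*The unstable space.* By Corollary 3.1, $B=I$ on $E_G$. We show that $E^u=E_G$. By convexity there is an open cone $\Gamma$ containing $v$ such that $y+w\in K$ whenever $y\in K$ is near $q$ and $w\in\Gamma$ is small. For $y\in\mathbb R^n$ near $q$, let $\delta(y)$ be the least $\delta\ge0$ with $y+\delta v\in K$. Then $\delta(y)=O(|y-q|)$. Since $D\varphi_3(q)v=v/3$, we have, with $\delta=\delta(y)$ and as $y\to q$,
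$$\varphi_3(y)+\delta v/2=\varphi_3(y+\delta v)+\delta\,(v/6+o(1))\in K .$$
So $\delta(\varphi_3y)\le\delta(y)/2$. Iterating along backward orbits shows that $\delta=0$ on $\mathcal W^u$ near $q$. These points lie in $K$ and tend to $q_G$ backwards, so they lie in $G$ by Corollary 3.1. Hence $E^u=E_G$.

*The center manifold.* Choose a small closed ball $M'\subset M$ about $q$. Since $E^c\cap E_G=0$, we may assume that $M'\cap G=\{q\}$. We may also assume that $-1$ has multiplicity at most $k$ as an eigenvalue of $DV$ on $M'$.

Fix $a$ with $\psi(q,a)\in\operatorname{Int}K$. For $y\in M$ near $q$ put $c_y=g(\psi(y,a))$. Then $c_y\to c_q$ as $y\to q$, and $c_q$ exposes $G$.

The forward orbit of every $y$ close enough to $q$ stays in $M'$. Otherwise the orbits of points $y_j\to q$ first reach $\partial M'$ at parameters $s_j\to\infty$. By (5.1), $x(s_jc_{y_j})$ accumulates on $\partial M'$. By (2.3) it accumulates only on $G$, a contradiction.

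By (5.1), the orbit of such a $y$ converges to $q'=\lim_{s\to\infty} x(sc_y)$, a zero in $M'\cap\partial K$. Suppose that $V(y)\ne0$. Take a short forward arc $J$ of its orbit and a small disc $D'$ about $a$. The $(k+1)$-cell $\psi(J\times D')$ lies in $\operatorname{Int}K$, and all its orbits converge to $q'$. So $g$ embeds it in the normal cone at $q'$. That cone has dimension at most $k$, by (5.2) at $q'$. This contradicts invariance of domain.

Thus $V(y)=0$ and $y=q'\in K$. We have shown that $Z=M$ near $q$, and consequently $B=0$ on $E^c$. This proves item 2. Since $Z$ is compact, it has finitely many components. The multiplicities are constant on each of them, and the extreme points are the zeros with $E^u=0$. This proves item 1. The zeros are all hyperbolic exactly when $Z$ is finite, that is, when $K$ has finitely many faces. This is item 4.

Finally, let $c$ expose $G$. For large $s$ the point $x(sc)$ lies in the image of $\psi$. Its orbit tends to $q$, and $M$ may now be taken to consist of zeros, so $x(sc)\in\mathcal W^s$. The map $g$ embeds a neighborhood of this point in the $k$-manifold $\mathcal W^s$ into the $k$-dimensional cone $T^\circ$. Hence $c\in\operatorname{ri}T^\circ$. ■

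*Remark 5.1.* Under the hypothesis of Theorem 5.1, suppose that $n\ge2$ and that one extreme point has a unique supporting hyperplane. Its component of $Z$ is then a closed $(n-1)$-manifold in $\partial K$, hence all of $\partial K$. So $K$ is strictly convex and has no corners. This excludes, for example, a ball cut by a hyperplane. Theorem 5.1 gives necessary conditions only, and we do not know whether its geometric conclusions hold for all Lipschitz fields.

## 6. Examples

**Analytic fields.** On the unit ball, the barrier $-\ln(1-|x|^2)$ has
$$V(x)=\frac{1-|x|^2}{1+|x|^2}\,x .$$
On a product, the sum of the barriers has the product field. Products of a ball with a cube thus realize, at a boundary zero, all multiplicities in Theorem 5.1 for which the normal cone has positive dimension.

The product of a disc with $[-1,1]^{n-2}$ has an analytic field and is not a polytope. For each $1\le i\le n-1$, it has a chain of faces of all dimensions except $i$. So none of these dimensions can be omitted from the flag in Theorem 4.2.

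On the positive semidefinite matrices of trace one, $-\ln\det X$ has the analytic field $V(X)=X^2/\operatorname{tr}(X^2)-X$. The components of $Z$ are Grassmannians of normalized projections.

**Continuity does not suffice in Theorem 4.2.** The half-disc $\{|x|\le1,\ x_2\ge0\}$ has a complete flag, so none of its Newton fields is Lipschitz. The field of $-\ln(1-|x|^2)-\ln x_2$ nevertheless extends continuously. It tends to zero at the extreme points. Near the open edge, multiplying the second equation of $HV=g$ by $x_2^2$ gives an analytic system that remains invertible at $x_2=0$.

**Bodies without a continuous field.** The first body below is the feasible set of the semidefinite relaxation of Max-Cut. Its extreme points do not form a closed set. The second shows that continuity can fail even when they do.

**Proposition 6.1.** *On the following bodies, no self-concordant barrier has a Newton field that extends continuously to the boundary:*

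1. *the elliptope of $m\times m$ positive semidefinite matrices with unit diagonal, for $m\ge3$;*
2. *the truncated cone $\{x\in\mathbb R^3:(|x_1|^p+|x_2|^p)^{1/p}\le x_3\le1\}$, for $2<p<\infty$.*

*Proof.* In the elliptope, the equations $X_{12}=1$ and $X_{3l}=1$ for $l\ge3$ define an edge, parametrized by $X_{13}=\cos\beta$. Take planar unit vectors $v_i$ with angles $0,\alpha,\beta,\dots,\beta$, where $0<\alpha<\beta<\pi$. The matrices $v_iv_i^T$ span the symmetric $2\times2$ matrices, so the Gram matrix of the $v_i$ is an extreme point. Letting $\alpha\to0$ shows that a continuous field vanishes on the whole edge. This contradicts Proposition 3.1.

For the cone, let $p'=p/(p-1)<2$. The vector
$$c(\beta)=\big(\beta,\,1,\,-(1+|\beta|^{p'})^{1/p'}\big)$$
exposes a segment from the apex, which tends to $G=[0,(0,1,1)]$ as $\beta\to0$. Fix a small $\varepsilon>0$, let $t\to\infty$, and put
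$$c_0=tc(0),\qquad c_\pm=tc(\pm\varepsilon t^{-1/p'})=c_0\pm\varepsilon t^{1/p}e_1-\theta e_3 .$$
Here $\theta\to\varepsilon^{p'}/p'$. If the field is continuous, Proposition 3.1 shows that $x(c_0)$ and $x(c_\pm)$ all tend to $q_G$.

By (2.1) and (2.3), the unit ball of the local norm at $x(c_0)$ lies in $K\cap\{x_3-x_2\le2\nu/t\}$. On this set $|x_1|^p\le2p\nu/t$. So $\varepsilon t^{1/p}e_1$ has dual norm $O(\varepsilon)$ at $x(c_0)$. By (2.4) both ends of $G$ are within local distance $\kappa$ of $x(c_0)$, so the dual norm of $e_3$ lies between $1/(2\kappa)$ and $1$. Self-concordance of the Legendre transform now gives
$$e_3\cdot\big(x(c_+)+x(c_-)-2x(c_0)\big)=-2\theta\,e_3\cdot W(c_0)e_3+O(\varepsilon^2),$$
with a constant independent of $t$ and $\varepsilon$. The left side tends to zero. Hence $\varepsilon^{p'}=O(\varepsilon^2)$, which is false for small $\varepsilon$. ■
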